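# The Cost of Privacy in Distributed Machine Learning Is a Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider training a convex model on data held by many owners who communicate one-on-one over an arbitrary network. Each owner names the coalitions it distrusts and a privacy budget against each. We determine the cost of privacy, the smallest excess loss attainable by any interactive protocol, for every network, family of coalitions, list of dataset sizes and list of budgets at most one. The cost is governed by the weighted Lovász number of a graph recording which groups of honest parties overlap. Our bounds match up to universal constants under concentrated differential privacy, and up to a logarithmic factor under approximate differential privacy. For unbiased summation, the Lovász number is the exact leading constant. The results close, up to a logarithm, the gap between the packing and domination bounds for private aggregation on trust graphs, and show that both bounds can be polynomially loose. The optimal protocol draws its noise by distributed rejection sampling. This step does not use the data, but it is not efficient.

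**Index Terms.** Machine learning; Differential privacy; Collusion; Trust graphs; Lovász number.

## 1 Introduction

Valuable training data is often split among hospitals, banks or devices that may not pool it. Differential privacy (DP) [2] lets such owners train a common machine learning (ML) model at some loss of accuracy. Before agreeing to collaborate, they need to know how large that loss must be.

Farokhi, Wu, Smith and Kaafar [1] studied this question for a learner that queries the owners one at a time. They called the excess loss the cost of privacy, and bounded it for their algorithm in terms of $n^{-2}\sum_i\epsilon_i^{-2}$. Here $n$ is the total number of records and $\epsilon_i$ is the budget of owner $i$. They proposed general communication graphs as a direction for future work.

On a general network, the answer depends on who may collude with whom. If all owners trust one party, the sum $\sum_i\epsilon_i^{-2}$ falls to $\max_i\epsilon_i^{-2}$. Between these extremes, the optimal error has been unknown even for adding numbers. Ghazi, Kumar, Manurangsi and Wang [3] bounded it below by a packing number and above by a covering linear program. These can differ by a polynomial factor.

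In this paper, we determine the cost of privacy for all such structures. Deleting a coalition from the network leaves each remaining owner in a connected *island*. Form the graph in which two islands are adjacent if they share a party. The quantity that replaces $\sum_i\epsilon_i^{-2}$ is the Lovász number $\vartheta$ [4] of this graph, weighted by the inverse squared budgets. In dimension $d$, when no owner is worth leaving out, the cost of privacy is of order

$$
\frac{\sqrt{d\,\vartheta}}{n}\quad\text{for convex fitness},\qquad \frac{d\,\vartheta}{\sigma n^2}\quad\text{for }\sigma\text{-strongly convex fitness},
$$

where the second expression applies when it is the smaller one.

For the lower bound, we show that the information leaving disjoint islands forms orthogonal martingales. Every accurate private protocol therefore yields an orthogonal representation of the graph. For the upper bound, we turn any orthogonal representation into a Markov random field of noise. The owners can sample this field without any coordinate leaving its island.

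As in [1], parties are honest-but-curious and privacy is unconditional. We make no cryptographic hardness assumption, and we do not restrict computation or communication.

## 2 Related Work

*ML with Differential Privacy*: Optimal rates for convex learning are known with a trusted curator [5] and in the local model [6]. The star network with many records per owner is treated in [1], [7], [8]. These results *concern one fixed pattern of trust*.

*Distributed Noise Generation*: Owners can share the work of adding noise by secure summation [9] or by masks that cancel along links [10], [11]. For trust graphs, the best error known to us is proportional to the fractional domination number [3]. On a complete network, if every two honest sets intersect, secure computation can emulate a curator [12]. Covering the islands by such intersecting families would lead to the fractional clique cover number. Section 5 shows that *both numbers can exceed the optimum by a polynomial factor*.

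*Lower Bounds for Interactive Protocols*: Lower bounds for local and two-party protocols use the independence of the inputs given the transcript [13], [14], [15]. The bound in [3] reduces to the local model, and so *uses only one family of pairwise disjoint islands*. We apply conditional independence to all islands at once. We also use the fingerprinting identity of [16], [17], a martingale decomposition of Gundy with an identity of Burkholder [18], [19], and the known device of mixing in a uniform output to obtain pure DP [20]. To our knowledge, the role of the Lovász number in this problem is new.

## 3 ML Training with DP over a Network

The parties $0,1,\dots,N$ are the vertices of a connected graph whose edges are private links. Party $0$ is the learner and holds no data. Party $i\ge1$ holds a dataset $\mathcal D_i$ of $n_i\ge0$ records. The parties with $n_i\ge1$ are the *owners* and form the set $\mathcal N$. Let $n=\sum_i n_i$.

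The learner wants to minimize the fitness

$$
f(\theta)=\frac\sigma2\|\theta\|^2+\frac1n\sum_{i\in\mathcal N}\sum_{z\in\mathcal D_i}\ell(\theta;z) \tag{1}
$$

over the Euclidean unit ball $\Theta\subset\mathbb R^d$, where $\sigma\ge0$. Let $\theta^*$ be a minimizer.

**Assumption 1.** For each record $z$, the loss $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\Theta$.

A *protocol* has an arbitrary finite number $T$ of time slots, each assigned to one directed link. The sender computes a message from its data, its private coins and the messages it has received. At the end, the learner outputs $\hat\theta\in\Theta$.

Messages may be empty, so cycling through the links covers adaptive choices of partner. A public random order, such as one generated by the Poisson clocks of [1], can be drawn and announced by the learner. The *view* of a set of parties consists of their data, their coins, and the messages they send or receive, with slot numbers.

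A *requirement* $r$ consists of an owner $i_r$, a coalition $\mathcal C_r\not\ni i_r$ and a budget $\epsilon_r$. An owner may have any number of requirements. They form a finite nonempty set $\mathcal R$.

**Assumption 2.** For each $r\in\mathcal R$, we have $0\in\mathcal C_r$ and $0<\epsilon_r\le1$.

Thus every coalition sees the trained model. A trusted server can be included as a further party without data.

**Definition 1 (Differential Privacy).** For $r\in\mathcal R$, consider two inputs that differ in one record of $i_r$. Let $V,V'$ be the resulting laws of the view of $\mathcal C_r$. The protocol is *$\delta$-approximately private* if

$$V(E)\le e^{\epsilon_r}V'(E)+\delta$$

for all $r$, all such pairs and all events $E$. It is *purely private* if this holds with $\delta=0$. It has *concentrated privacy* [21] if, for all $r$ and all such pairs, the Rényi divergences satisfy $D_\alpha(V\|V')\le\alpha\epsilon_r^2/2$ for every $\alpha>1$.

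**Definition 2 (Lovász Number).** The *island* $H_r$ is the connected component of $i_r$ after $\mathcal C_r$ is deleted from the network. The *overlap graph* $\Gamma$ has vertex set $\mathcal R$, with distinct $r,s$ adjacent if $H_r\cap H_s\neq\emptyset$.

For $K\subseteq\mathcal N$, let $\mathcal R_K=\{r:i_r\in K\}$. Define $\vartheta(K)$ as the minimum of $\|y\|^2$ over vectors $y$ and $(u_r)_{r\in\mathcal R_K}$ in a real Hilbert space such that

$$
\|u_r\|\le\epsilon_r,\qquad \langle y,u_r\rangle\ge1,\qquad \langle u_r,u_s\rangle=0\ \text{ if }H_r\cap H_s=\emptyset. \tag{2}
$$

This is the Lovász number of $\Gamma[\mathcal R_K]$ with weights $\epsilon_r^{-2}$ [4], [22]. It is zero if $\mathcal R_K$ is empty, and no noise is needed in that case.

We now describe a protocol that uses the data of the owners in $K$. The other parties only help with communication and sampling.

Each requirement $r$ receives a noise variable known only inside $H_r$. For jointly Gaussian noise, the protection of $r$ is determined by a diagonal entry of the precision matrix. We choose the off-diagonal entries to make the total noise small. An entry can be enforced by a rejection test whenever some party knows both variables, which is the case when their islands overlap.

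Take an optimal solution of (2) and shrink each $u_r$ until $\langle y,u_r\rangle=1$. For a small $\kappa\in(0,1)$, set

$$
A_{rr}=0,\qquad A_{rs}=(1-\kappa)\frac{\langle u_r,u_s\rangle}{\epsilon_r\epsilon_s}\quad(r\ne s).
$$

Rejection tests need bounded factors. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a small $h>0$ and a large $\varrho$, put

$$
g(a,b)=ab\;\chi\!\left(h\log\frac{a^2+b^2}{\varrho}\right),\qquad g(0,0)=0.
$$

This function is smooth and compactly supported.

**Algorithm 1: Drawing the noise.**

1. For each $r\in\mathcal R_K$, owner $i_r$ draws a standard Gaussian $\zeta_r$. It sends $\zeta_r$ to all of $H_r$ along links inside $H_r$.
2. For each edge $\{r,s\}$ of $\Gamma[\mathcal R_K]$, a fixed party in $H_r\cap H_s$ publicly accepts with probability $\exp(-A_{rs}g(\zeta_r,\zeta_s)-\|g\|_\infty)$, and publicly rejects otherwise.
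3. If any test rejects, start again. After a fixed number of failed attempts, use fresh independent standard Gaussians without testing.
4. Output $\xi_r=\sqrt{1+\kappa}\,\zeta_r/\epsilon_r$.

**Lemma 1.** *For every $\vartheta'>\vartheta(K)$, the parameters of Algorithm 1 can be chosen so that the following hold.*

*(a) The sum $\sum_r\xi_r$ has mean zero and variance at most $\vartheta'$.*

*(b) Let $W_r$ consist of all announcements, all draws $\zeta_s$ with $s\ne r$, and all coins of parties outside $H_r$. Given $W_r$, the variable $\xi_r$ has a density $e^{-\varphi}$ on $\mathbb R$ with $\varphi''\le\epsilon_r^2$.*

**Algorithm 2: Training.** Let $J=\lceil(1+\sigma)^2n^2\rceil$ and $\theta_1=0$.

1. Run Algorithm 1 independently $dJ$ times with $\vartheta'=2\vartheta(K)$. Arrange the results into vectors $\xi_{r,1},\dots,\xi_{r,J}\in\mathbb R^d$.
2. For $j=1,\dots,J$, the learner announces $\theta_j$. Each owner $i\in K$, whenever it is available, returns
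$$
\mathcal Q_{i,j}=\sum_{z\in\mathcal D_i}\nabla\ell(\theta_j;z)+2\sqrt J\sum_{r:\,i_r=i}\xi_{r,j},
$$
using subgradients of norm at most one. When all have answered, $\theta_{j+1}$ is the projection of $\theta_j-\eta_j(\sigma\theta_j+\frac1n\sum_i\mathcal Q_{i,j})$ onto $\Theta$.
3. Output a weighted average of $\theta_1,\dots,\theta_J$.

The step sizes and weights are given in Appendix B. The responses may arrive in any order and may be relayed in public.

**Theorem 1.** *Algorithm 2 has concentrated privacy. If it is run with every budget divided by $2\sqrt{\log(e/\delta)}$, where $0<\delta<1$, it is $\delta$-approximately private for the original budgets.*

*Proof.* See Appendix A, which also proves Lemma 1. ∎

## 4 Performance of Private ML Models

For each notion of privacy, define the cost of privacy as

$$
\mathrm{CoP}=\sup_{\ell}\ \inf_{\text{private protocols}}\ \sup_{\text{datasets}}\ \mathbb E\{f(\hat\theta)\}-f(\theta^*).
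$$

Leaving an owner out removes its requirements but biases the fitness. The best compromise is

$$
\Lambda=\min_{K\subseteq\mathcal N}\Bigg\{\sum_{i\in\mathcal N\setminus K}n_i+\sqrt{d\,\vartheta(K)}\Bigg\},\qquad \Delta=\frac\Lambda n. \tag{3}
$$

Taking $K=\emptyset$ gives $\Lambda\le n$. Since $\vartheta(\mathcal N)\ge1$, we also have $\Lambda\ge1$. Below, $c$ and $C$ denote positive universal constants, and $\Delta^2/0=\infty$.

**Theorem 2.** *Under concentrated privacy, for every network, set of requirements, list of dataset sizes, dimension and $\sigma\ge0$,*

$$
c\,\min\Big\{\Delta,\frac{\Delta^2}{\sigma}\Big\}\ \le\ \mathrm{CoP}\ \le\ 38\,\min\Big\{\Delta,\frac{\Delta^2}{\sigma}\Big\}. \tag{4}
$$

*Under $\delta$-approximate privacy, the same lower bound holds if*

$$
0\le\delta\le\min\Big\{\frac1{128n},\ \min_r\epsilon_r\Big\}. \tag{5}
$$

*For $0<\delta<1$, the upper bound holds with $\Delta$ replaced by $2\Delta\sqrt{\log(e/\delta)}$.*

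*Proof.* See Appendix B. ∎

For a single sum, we also treat pure privacy and find the leading constant.

**Theorem 3.** *Let $d=1$, and let the learner estimate the sum of all records.*

*(a) For records in $[-1,1]$, the minimax mean squared error is at least $c\Lambda^2$ under concentrated privacy, pure privacy, or approximate privacy with (5). It is at most $8\Lambda^2$ under concentrated privacy, and at most $C\Lambda^2\log(2n)$ under pure privacy.*

*(b) For records in $[0,1]$, let $v^*$ be the infimum of the worst-case variance over unbiased protocols with concentrated privacy. Then*

$$
e^{-\max_r\epsilon_r^2}\,\vartheta(\mathcal N)\le v^*\le\vartheta(\mathcal N).
$$

*Proof.* See Appendix C. ∎

The owners can forecast (3) without touching their data. Minimize $t+\sum_i n_i(1-\gamma_i)$ over $t\ge0$, $\gamma\in[0,1]^{\mathcal N}$ and matrices $X\succeq0$ indexed by $\{*\}\cup\mathcal R$, subject to

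$$
X_{**}=t,\quad X_{*r}=\gamma_{i_r},\quad X_{rr}\le t\epsilon_r^2/d,\quad X_{rs}=0\ \text{ if }H_r\cap H_s=\emptyset.
$$

This semidefinite program has value between $\Lambda/2$ and $\Lambda$. In one direction, a rescaled optimal solution of (2) gives a feasible Gram matrix with $\gamma=\mathbf 1_K$ and $t=\sqrt{d\vartheta(K)}$. In the other, any feasible point gives $\sqrt{d\vartheta(K)}\le2t$ for $K=\{i:\gamma_i\ge1/2\}$.

## 5 Examples

### 5.1 Familiar Trust Structures

The following values follow from (2) and from Lovász's formulas for Kneser graphs and the pentagon [4]. The last two rows assume a complete network and a common budget $\epsilon$.

| Structure | $\vartheta(\mathcal N)$ |
|---|---|
| Star centred at the learner, as in [1] | $\sum_i\epsilon_i^{-2}$ |
| Every two islands overlap, as with a trusted server | $\max_r\epsilon_r^{-2}$ |
| Any $N-k$ of the $N$ owners may collude, with $k\le N/2$ | $N/(k\epsilon^2)$ |
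| Five owners in cyclic order, each trusting only the next | $\sqrt5/\epsilon^2$ |

In the last row, the packing number is $2$ and the fractional covering number is $5/2$. By Theorem 3(b), the true constant as $\epsilon\to0$ is $\sqrt5$.

### 5.2 Trust Graphs

In the model of [3], each vertex of a trust graph $G$ holds one record and requires privacy against everyone outside its closed neighbourhood. On a complete communication network, the islands are these neighbourhoods. Hence $\Gamma=G^2$, the graph joining vertices at distance at most two.

Take $d=1$ and all budgets equal to one, and write $\vartheta(G^2)$ for the unweighted Lovász number. Giving each omitted requirement a new orthogonal direction shows that $\vartheta(\mathcal N)\le\vartheta(K)+|\mathcal N\setminus K|$. It follows that $\Lambda^2=\vartheta(G^2)$.

**Corollary 1.** *On every trust graph with $N$ vertices and budgets one, the minimax mean squared error of purely private summation lies between $c\,\vartheta(G^2)$ and $C\,\vartheta(G^2)\log(2N)$. There are trust graphs for which*

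- *the packing number is $O(\log N)$;*
- *$\vartheta(G^2)=\Theta(N^{1/4})$;*
- *the fractional clique cover number of $G^2$ is $\Omega(\sqrt N/\log N)$;*
- *the fractional domination number is $\Omega(\sqrt N)$.*

*Proof.* The first claim is Theorem 3(a). For the second, take a uniformly random graph $G_0$ on $m$ vertices. With high probability it has $\Theta(m^2)$ edges and no isolated vertex, its clique and independence numbers are $O(\log m)$, and $\vartheta(G_0)=\Theta(\sqrt m)$ [23].

Build $G$ from the vertices of $G_0$ and one new vertex for each edge of $G_0$. Join each new vertex to the two endpoints of its edge and to all other new vertices. Then $N=\Theta(m^2)$, and $G^2$ is $G_0$ together with vertices adjacent to everything.

Such vertices change neither the independence number nor the Lovász number; for the latter, assign them the vector $y/\|y\|^2$ in (2). The packing number of $G$ is the independence number of $G^2$, so the first two items follow. A clique of $G^2$ contains $O(\log m)$ original vertices, and a vertex of $G$ dominates at most two of them. This gives the last two items. ∎

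## 6 Conclusions and Future Research

We determined the cost of privacy in convex learning for every network and collusion structure. It is given by a weighted Lovász number, after omitting owners whose data is worth less than the noise they require.

Three questions remain. First, Algorithm 1 is finite but inefficient, and we do not know whether a polynomial-time protocol can attain the Lovász number. Second, logarithmic gaps remain under approximate and pure privacy, and our pure-privacy upper bound covers only scalar sums. Third, we have not treated parties that deviate from the protocol.

## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $m=|\mathcal R_K|$ and $M=I+A$, and let $U$ be the Gram matrix of the vectors $u_r/\epsilon_r$. Since $U_{rr}\le1$,

$$
|A_{rs}|\le1,\qquad M\succeq(1-\kappa)U+\kappa I.
$$

Put $b=(1/\epsilon_r)_r$. For every $x\in\mathbb R^m$,

$$
(b^\top x)^2=\Big\langle y,\sum_r x_r\frac{u_r}{\epsilon_r}\Big\rangle^2\le\vartheta(K)\,x^\top Ux\le\frac{\vartheta(K)}{1-\kappa}\,x^\top Mx.
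$$

Taking $x=M^{-1}b$ gives

$$
b^\top M^{-1}b\le\frac{\vartheta(K)}{1-\kappa}. \tag{6}
$$

We have $A_{rs}=0$ for disjoint islands. Hence an accepted vector $\zeta$ has density proportional to $e^{-\Phi}$, where

$$
\Phi(\zeta)=\tfrac12\|\zeta\|^2+\sum_{r<s}A_{rs}\,g(\zeta_r,\zeta_s).
$$

We need two estimates that are uniform in $\varrho$. Write $t=\zeta_r^2+\zeta_s^2$ for the pair under consideration.

*Curvature.* For $h\le1$, the first and second derivatives of $\chi(h\log(t/\varrho))$ in $\zeta_r$ are bounded in absolute value by $Ch/\sqrt t$ and $Ch/t$. Thus $|\partial_r^2g(\zeta_r,\zeta_s)|\le Ch$, and

$$
\partial_r^2\Phi\le1+Cmh.
$$

*Growth.* Replace every cutoff factor in $\Phi$ by $\chi_0=\chi(h\log(\|\zeta\|^2/\varrho))$. The result is

$$
\tfrac12\chi_0\,\zeta^\top M\zeta+\tfrac12(1-\chi_0)\|\zeta\|^2\ge\tfrac\kappa2\|\zeta\|^2.
$$

Each replacement changes $\Phi$ by at most $Ch\,t\log(\|\zeta\|^2/t)\le Ch\|\zeta\|^2$. Therefore $\Phi\ge(\kappa/2-Cm^2h)\|\zeta\|^2$.

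Fix $h$ so small that $\partial_r^2\Phi\le1+\kappa$ and $\Phi\ge\kappa\|\zeta\|^2/4$. As $\varrho\to\infty$, the function $\Phi$ converges pointwise to $\frac12\zeta^\top M\zeta$. By dominated convergence, the second moment of $b^\top\zeta$ under the accepted law tends to $b^\top M^{-1}b$. Its mean is zero because $\Phi$ is even.

The fallback in step 3 is also centred and has finite variance. Each attempt succeeds with positive probability, so the probability of falling back tends to zero with the number of attempts. Since $\sum_r\xi_r=\sqrt{1+\kappa}\,b^\top\zeta$, part (a) follows from (6). Choose $\kappa$ small, then $h$ as above, then $\varrho$ large, and finally the number of attempts large.

For (b), every test involving $\zeta_r$ is performed inside $H_r$, and $W_r$ records only its outcome. Given $W_r$, an accepted $\zeta_r$ therefore has density proportional to $e^{-\Phi}$ with the other coordinates fixed. In the fallback case it is standard Gaussian. In both cases its negative log-density has second derivative at most $1+\kappa$. Rescaling proves (b). ∎

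### A.2 Privacy of Algorithm 2

Let $p=e^{-\varphi}$ be a density with $\varphi''\le\beta$. Taylor's inequality gives

$$
1=\int e^{-\varphi(x-t)}dx\ge e^{-\beta t^2/2}\int p(x)e^{t\varphi'(x)}dx.
$$

It also gives $\varphi(x+v)-\varphi(x)\le v\varphi'(x)+\beta v^2/2$. Using the first inequality with $t=(\alpha-1)v$, we obtain

$$
D_\alpha\big(p\,\|\,p(\cdot+v)\big)=\frac{1}{\alpha-1}\log\int p(x)\,e^{(\alpha-1)(\varphi(x+v)-\varphi(x))}dx\le\frac{\alpha\beta v^2}{2}. \tag{7}
$$

Requirements of owners outside $K$ hold trivially. Fix $r\in\mathcal R_K$ and condition on the variables $W_r$ of all $dJ$ runs. Their law does not depend on the data. By Lemma 1(b), the coordinates of $\xi_{r,1},\dots,\xi_{r,J}$ are then independent, and each satisfies (7) with $\beta=\epsilon_r^2$. All other noise is fixed. The view of $\mathcal C_r$ is now a function of the responses of $i_r$ and the unchanged datasets.

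Given the earlier responses, changing one record shifts $\mathcal Q_{i_r,j}/(2\sqrt J)$ by a vector of norm at most $1/\sqrt J$. Summing (7) over coordinates bounds the divergence of this response by $\alpha\epsilon_r^2/(2J)$. Rényi bounds add under adaptive composition and survive post-processing [21]. They also survive averaging over the conditioning variables, because $e^{(\alpha-1)D_\alpha}$ is jointly convex. This proves concentrated privacy.

Finally, the bounds $D_\alpha\le\alpha\rho$ for all $\alpha>1$ imply $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [21]. For $\rho=\epsilon_r^2/(8\log(e/\delta))$, the first parameter is at most $\epsilon_r$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Upper Bound

Let $K$ attain (3). Let $f_K$ be (1) with the sum restricted to $K$ and the factor $1/n$ unchanged. Algorithm 2 is projected stochastic subgradient descent on $f_K$. Its subgradient estimates are unbiased, with second moment at most

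$$
G^2:=(1+\sigma)^2+8Jd\,\vartheta(K)/n^2\le9J\Delta^2.
$$

We use two standard guarantees on the unit ball.

- Steps $\eta_j=1/(G\sqrt J)$ and uniform averaging give expected error at most $G/\sqrt J$ [24].
- If $\sigma>0$, steps $\eta_j=2/(\sigma(j+1))$ and weights proportional to $j$ give expected error at most $2G^2/(\sigma(J+1))$ [25].

So the expected error $e_K$ on $f_K$ can be made at most $3\Delta$, or at most $18\Delta^2/\sigma$.

The function $f-f_K$ is $\Delta$-Lipschitz. The expected error $e$ on $f$ therefore satisfies $e\le e_K+\Delta\,\mathbb E\|\hat\theta-\theta^*\|$. The first choice gives $e\le5\Delta$. For the second, strong convexity gives

$$
e\le e_K+\Delta\sqrt{2e/\sigma}\le e_K+e/2+\Delta^2/\sigma,
$$

so $e\le38\Delta^2/\sigma$. Dividing all budgets by $s\ge1$ multiplies $\Lambda$ by at most $s$. Together with Theorem 1, this also proves the upper bound for approximate privacy.

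### B.2 Disjoint Islands Give Orthogonal Vectors

Fix a protocol that has concentrated privacy, or approximate privacy with (5). In the concentrated case, set $\delta=0$ below.

Let $P$ be a law under which the owners' datasets are independent. An *$r$-perturbation* $P'$ changes only the law of the dataset of $i_r$, in such a way that the old and new datasets can be coupled to differ in at most one record. In the approximate case we also require $P'\ll P$. Write $\mathbb E$ and $\mathbb E'$ for expectations over the corresponding executions.

**Lemma 2.** *To each requirement $r$ and each $r$-perturbation $P'$ one can assign a random variable $Z$, defined on the execution under $P$, with the following properties.*

*(a) $\mathbb EZ=0$ and $\mathbb EZ^2\le32\epsilon_r^2$.*

*(b) For each bounded function $\psi$ of the output, $|\mathbb E'\psi-\mathbb E\psi-\mathbb E\{\psi Z\}|\le16\delta\|\psi\|_\infty$.*

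*(c) Variables assigned to requirements with disjoint islands are orthogonal.*

*In the concentrated case, $\mathbb EZ^2\le e^{\epsilon_r^2}-1$, and $\mathbb E'\psi-\mathbb E\psi=\mathbb E\{\psi Z\}$ whenever $\mathbb E\psi^2<\infty$.*

*Proof.* Call the data and coins of $H_r$ the inside state, and those of the other parties the outside state. Let $\Pi_t$ list the messages crossing the boundary of $H_r$ up to slot $t$. Each crossing message is a function of $\Pi_{t-1}$ and the state on its sender's side. By induction on $t$, the two states are independent given $\Pi_t$, and the conditional law of the outside state is the same under $P$ and $P'$.

Every outside neighbour of $H_r$ belongs to $\mathcal C_r$. So $\Pi_T$ is part of the view of $\mathcal C_r$. By the coupling and joint convexity, its laws under $P$ and $P'$ satisfy the privacy inequalities in both directions. In the concentrated case, this also gives absolute continuity.

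Let $\mathcal F_t$ be generated by the outside state and $\Pi_t$. Let $1+X_t$ be the likelihood ratio of $P'$ to $P$ on $\mathcal F_t$. Then $(X_t)$ is a martingale with $X_0=0$, and $X_t$ is a function of $\Pi_t$. Its increment $Y_t=X_t-X_{t-1}$ vanishes unless the sender of slot $t$ lies in $H_r$. The output is $\mathcal F_T$-measurable, so

$$
\mathbb E'\psi-\mathbb E\psi=\mathbb E\{\psi X_T\}. \tag{8}
$$

*Concentrated privacy.* Take $Z_t=Y_t$ and $Z=X_T$. The Rényi bound of order two gives $\mathbb EZ^2\le e^{\epsilon_r^2}-1\le2\epsilon_r^2$.

*Approximate privacy.* Put $a=e^{\epsilon_r}-1\le2\epsilon_r$. The two privacy inequalities give $\mathbb E(|X_T|-a)_+\le2\delta$. Let $\tau$ be the first $t$ with $|X_t|>2a$. If there is none, set $\tau=T+1$, with $X_{T+1}=X_T$. Let $E=\{\tau\le T\}$.

Jensen's inequality gives $\mathbb E(|X_\tau|-a)_+\le2\delta$, and hence $a\,\mathbb P(E)\le2\delta$. Consequently,

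$$
\mathbb E\{|X_T|\mathbf 1_E\},\quad \mathbb E\{|X_\tau|\mathbf 1_E\},\quad \mathbb E\{|X_{\tau-1}|\mathbf 1_E\}\ \le\ 4\delta. \tag{9}
$$

Define

$$
Z_t=Y_t\mathbf 1_{t<\tau}-\mathbb E\{Y_t\mathbf 1_{t<\tau}\mid\mathcal F_{t-1}\},\qquad Z=\sum_{t\le T}Z_t.
$$

Since $\mathbb E\{Y_t\mathbf 1_{t\le\tau}\mid\mathcal F_{t-1}\}=0$, we have

$$
X_T-Z=(X_T-X_{\tau-1})\mathbf 1_E-\sum_{t\le T}\mathbb E\{Y_t\mathbf 1_{t=\tau}\mid\mathcal F_{t-1}\}.
$$

By (9), $\mathbb E|X_T-Z|\le16\delta$. With (8), this proves (b).

For (a), use the identity

$$
\sum_{t<\tau}Y_t^2+X_{\tau-1}^2=2X_\tau X_{\tau-1}-2\sum_{t\le\tau}X_{t-1}Y_t.
$$

The last sum has mean zero, because $X_{t-1}\mathbf 1_{t\le\tau}$ is bounded and $\mathcal F_{t-1}$-measurable. Therefore

$$
\mathbb EZ^2\le\mathbb E\sum_{t<\tau}Y_t^2\le4a\,\mathbb E|X_\tau|\le4a(a+2\delta)\le32\epsilon_r^2.
$$

*Orthogonality.* In both cases, $Z_t$ is square-integrable, has conditional mean zero given $\mathcal F_{t-1}$, and vanishes unless the sender is in $H_r$. It is also a function of $\Pi_t$. For the subtracted conditional expectation, this follows from the independence of the two states given $\Pi_{t-1}$.

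Suppose $H_r\cap H_s=\emptyset$, and mark the objects of each requirement by a superscript. No sender lies in both islands, so $Z_t^rZ_t^s=0$. Now let $t'<t$. Each message in $\Pi^s_{t'}$ was sent or received by a member of $H_s$, who is outside $H_r$. Hence $Z^s_{t'}$ is $\mathcal F^r_{t-1}$-measurable, and $\mathbb E\{Z^r_tZ^s_{t'}\}=0$. The case $t<t'$ is symmetric. Summing over $t,t'$ proves (c). ∎

### B.3 Lower Bound for Sums

Let the records lie in the unit ball of $\mathbb R^d$, and let $S$ be their sum. Write $\operatorname{proj}_B$ for projection onto the centred ball of radius $B$.

**Lemma 3.** *Let $B\ge\Lambda$, and let $\hat S$ be the output of a protocol that is private as in Section B.2. Then*

$$
R^2:=\sup_{\text{datasets}}\mathbb E\|\hat S-\operatorname{proj}_B S\|^2\ge(\Lambda/2800)^2.
$$

*Proof.* By projecting the output, we may assume $\|\hat S\|\le n$.

*Step 1: a constant lower bound.* Compare the all-zero input with one in which a single record of some $i_r$ is a unit vector. The two output laws have total variation distance at most $1/2$. This follows from Pinsker's inequality in the concentrated case, and from the bound $\frac{e-1}{e+1}+\delta$ in the approximate case. The two targets are at distance one, so $R\ge1/4$.

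Set $L=400R\ge100$. If $L\ge\Lambda$, we are done. Assume from now on that $L<\Lambda\le\min\{n,B\}$.

*Step 2: a family of priors.* Let $\omega=1/(8n)$ and

$$
Q=\Big\{q\in\mathbb R^{\mathcal N}:\ \omega L/n\le q_i\le1,\ \ \sum_in_iq_i=L\Big\}.
$$

This set is nonempty, compact and convex. Draw $p$ uniformly from $(-1,1)^d$, and let $\pi_p$ be the product law on $\{-1,1\}^d$ with mean $p$. Given $p$ and $q\in Q$, generate the records independently. A record of owner $i$ is *active* with probability $q_i$, in which case it equals $x/\sqrt d$ with $x\sim\pi_p$. Otherwise it is zero. Call this law $P_p$.

The conditional mean of $S$ is $\mu=Lp/\sqrt d$. We have $\|\mu\|\le B$ and $\mathbb E\|S-\mu\|^2\le L$. Projection is nonexpansive, so

$$
\big(\mathbb E\|\hat S-\mu\|^2\big)^{1/2}\le R+\sqrt L\le L/9. \tag{10}
$$

Let $P_p^{i,x}$ be obtained from $P_p$ by overwriting a uniformly chosen record of owner $i$ with $x/\sqrt d$. Define

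$$
a_i(q)=\mathbb E_p\sum_x\pi_p(x)\,\mathbb E_{P_p^{i,x}}\langle\hat S,x-p\rangle.
$$

This is a polynomial in $q$, and $|a_i(q)|\le n\sqrt d$.

The function $F_j(p)=\mathbb E\{\hat S_j\mid p\}$ is a polynomial in $p$. Differentiating the law of the records gives

$$
(1-p_j^2)\,\partial_jF_j(p)=\mathbb E\Big\{\hat S_j\sum_{\text{active records}}(x_j-p_j)\,\Big|\,p\Big\}.
$$

Integration by parts shows that the left side has mean $2\,\mathbb E\{p_jF_j(p)\}$. Sum over $j$, and use $\mathbb E\|p\|^2=d/3$ and (10). For every $q\in Q$, we get

$$
\sum_in_iq_ia_i(q)=2\,\mathbb E\langle p,\hat S\rangle\ge\frac23L\sqrt d-\frac{2L}{9}\sqrt{\frac d3}\ge\frac12L\sqrt d. \tag{11}
$$

*Step 3: choosing the prior.* Map $q\in Q$ to the Euclidean projection of $q-(n_ia_i(q))_i$ onto $Q$. This map is continuous, so it has a fixed point $q$ by Brouwer's theorem. Fix this $q$ and write $a_i=a_i(q)$. The optimality condition for projections and (11) give

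$$
\sum_in_iq_i'a_i\ge\sum_in_iq_ia_i\ge\tfrac12L\sqrt d\qquad\text{for all }q'\in Q. \tag{12}
$$

Let $K=\{i:a_i\ge\sqrt d/4\}$ and $n'=\sum_{i\in\mathcal N\setminus K}n_i$. If $n'\ge L$, then

$$
q_i'=(1-\omega)\frac L{n'}\mathbf 1_{i\notin K}+\omega\frac Ln
$$

defines a point of $Q$ with $\sum_in_iq'_ia_i\le L\sqrt d/4+\omega Ln\sqrt d=\frac38L\sqrt d$. This contradicts (12). Hence $n'<L$.

*Step 4: an orthogonal representation.* Let $r\in\mathcal R_K$. For each $p$ and $x$, the law $P_p^{i_r,x}$ is an $r$-perturbation of $P_p$. It is absolutely continuous because $q_{i_r}\pi_p(x)>0$. Let $Z_{r,x}$ be the variable given by Lemma 2, and define the random vector

$$
w_r=\sum_x\pi_p(x)\,(x-p)\,Z_{r,x}.
$$

We work in the Hilbert space of square-integrable random vectors in $\mathbb R^d$, with $p$ also random. The vectors $w_r$ have three properties.

- The covariance of $\pi_p$ is at most $I$. By Cauchy–Schwarz, $\|w_r\|^2\le\sum_x\pi_p(x)Z_{r,x}^2$ pointwise. Lemma 2(a) then gives $\mathbb E\|w_r\|^2\le36\epsilon_r^2$.
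- By Lemma 2(c), $\mathbb E\langle w_r,w_s\rangle=0$ whenever $H_r\cap H_s=\emptyset$.
- We have $\mathbb E\{w_r\mid p\}=0$ and $\sum_x\pi_p(x)(x-p)=0$. Lemma 2(b), applied to $\psi=\langle\hat S,x-p\rangle$, therefore gives
$$
\mathbb E\langle\hat S-\mu,w_r\rangle\ge a_{i_r}-16\delta n\sqrt d\ge\sqrt d/8.
$$

Thus $u_r=w_r/6$ and $y=48(\hat S-\mu)/\sqrt d$ satisfy (2). By (10), $\sqrt{d\,\vartheta(K)}\le48L/9$. We conclude that

$$
\Lambda\le n'+\sqrt{d\,\vartheta(K)}\le7L=2800R.\qquad∎
$$

### B.4 Lower Bound for Learning

Let $\lambda=\max\{\sigma,\Delta/2\}$. For $\|z\|\le1$, take

$$
\ell(\theta;z)=\frac{\lambda-\sigma}{2}\|\theta\|^2-\frac12\langle z,\theta\rangle.
$$

This loss satisfies Assumption 1 because $0\le\lambda-\sigma\le1/2$. The fitness is $\lambda$-strongly convex. Its minimizer is $\theta^*=\operatorname{proj}_B(S)/B$, where $B=2\lambda n\ge\Lambda$. Applying Lemma 3 to $\hat S=B\hat\theta$ gives

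$$
\sup_{\text{datasets}}\mathbb E\{f(\hat\theta)\}-f(\theta^*)\ge\frac{\lambda}{2B^2}\Big(\frac{\Lambda}{2800}\Big)^2=\frac{\Delta^2}{8\cdot2800^2\,\lambda}.
$$

Since $\Delta^2/\lambda=\min\{2\Delta,\Delta^2/\sigma\}$, this is the lower bound in (4). ∎

## Appendix C: Proof of Theorem 3

### C.1 Part (a)

The lower bound is Lemma 3 with $B=n$. For the upper bounds, let $K$ attain (3). Let $S_i$ be the sum of the records of owner $i$, and put $S_K=\sum_{i\in K}S_i$. Run Algorithm 1 once with $\vartheta'=2\vartheta(K)$.

*Concentrated privacy.* Each $i\in K$ sends $S_i+2\sum_{r:i_r=i}\xi_r$, and the learner adds the messages. Privacy follows as in Section A.2. The mean squared error is at most $(\sum_{i\notin K}n_i)^2+8\vartheta(K)\le8\Lambda^2$.

*Pure privacy.* Let $L_0=\log(4n^4)$. Each $i\in K$ sends

$$
S_i+\sqrt{8L_0}\sum_{r:\,i_r=i}\xi_r\pmod{4n},
$$

except that with probability $n^{-3}$ it sends a uniform point of the circle $\mathbb R/4n\mathbb Z$.

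Fix $r\in\mathcal R_K$ and condition on $W_r$. Put $\beta=\epsilon_r^2/(8L_0)\le1$. By Lemma 1(b), the density $p$ of the scaled noise of $i_r$ satisfies

$$
\sqrt{p(x+t)\,p(x-t)}\ge e^{-\beta t^2/2}p(x)\qquad\text{for all }x,t. \tag{13}
$$

Constant functions satisfy (13), and Cauchy–Schwarz shows that it is preserved under nonnegative sums. So the message has density $\bar p(\cdot-S_{i_r})$, where $\bar p$ is a density on the circle that satisfies (13) and does not depend on the data.

The uniform component gives $\bar p\ge1/(4n^4)$. Bounding the geometric mean in (13) by the arithmetic mean and integrating over $t\in[0,1]$ gives $\bar p\le e^{1/2}/2<1$. Thus $\log\bar p$ takes values in $[-L_0,0]$.

Let $|v|\le2$ and $a=\log\bar p(x+v)-\log\bar p(x)$. By (13), each successive increment of $\log\bar p$ along $x,x+v,x+2v,\dots$ is at least the previous one minus $4\beta$. Summing $k$ increments gives $ka-2\beta k(k-1)\le L_0$. With $k=\lceil2L_0/\epsilon_r\rceil$,

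$$
a\le\frac{L_0}{k}+2\beta(k-1)\le\frac{\epsilon_r}2+\frac{\epsilon_r}2.
$$

Changing one record moves $S_{i_r}$ by at most two, so this proves pure privacy.

The learner adds the messages modulo $4n$, takes the representative in $[-2n,2n)$, and clips it to $[-n,n]$. Let $\nu=\sqrt{8L_0}\sum_r\xi_r$, and suppose no message was replaced. If $|\nu|<n$, the estimate is within $|\nu|$ of $S_K$. Otherwise it is within $2n\le2|\nu|$. A replacement occurs with probability at most $n^{-2}$. Hence

$$
\mathbb E(\hat S-S_K)^2\le64L_0\,\vartheta(K)+4.
$$

Including the omitted records and using $\Lambda\ge1$ gives the bound $C\Lambda^2\log(2n)$.

### C.2 Part (b)

Take $K=\mathcal N$ and any $\vartheta'>\vartheta(\mathcal N)$, and let each owner send $S_i+\sum_{r:i_r=i}\xi_r$. A record now changes $S_i$ by at most one, so (7) gives concentrated privacy. The sum of the messages is unbiased and has variance at most $\vartheta'$. This proves the upper bound.

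Conversely, consider an unbiased protocol with concentrated privacy and finite worst-case variance. Let $P$ be the point mass at the all-zero input. For each $r$, perturb it by setting one record of $i_r$ to one. Lemma 2 gives variables $Z_r$, orthogonal for disjoint islands, with

$$
\mathbb E\{\hat SZ_r\}=1,\qquad \mathbb EZ_r^2\le e^{\epsilon_r^2}-1\le\epsilon_r^2e^{\bar\epsilon^2},
$$

where $\bar\epsilon=\max_r\epsilon_r$. Then $u_r=e^{-\bar\epsilon^2/2}Z_r$ and $y=e^{\bar\epsilon^2/2}\hat S$ satisfy (2). The variance at the all-zero input is therefore at least $e^{-\bar\epsilon^2}\vartheta(\mathcal N)$. ∎
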